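# A SHORT PROOF OF THE NORMAN–GRAHAM CENTRAL LIMIT THEOREM FOR PROCESSES WITH SMALL STEPS, AND SOME ERROR BOUNDS FOR LEARNING MODELS

Claude

*Autonomous unpublished manuscript*

A theorem of Norman and Graham concerns processes on a compact interval that take steps of order $\theta$ and have limiting distributions. If the steps satisfy certain smoothness and moment conditions, and the leading term of the drift has a single zero, at which its slope is negative, then the normalized limiting distribution tends to a normal law (possibly degenerate) as $\theta \to 0$. The full theorem is proved here from the expected increment of one explicit function. No preliminary variance or tightness estimate is needed, and the degenerate case needs no separate argument. In the nondegenerate case the method also gives an $O(\theta^{1/2})$ bound on the $L^1$ distance between the distribution functions.

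## 1. *Introduction*

On each trial of a two-choice learning experiment a subject makes response $A_1$ or $A_2$. After $A_i$, the experimenter reinforces $A_j$ with probability $\pi_{ij}$. A learning model specifies how these events change the probability $p_n$ of $A_1$ on trial $n$, and a learning rate $\theta$ sets the scale of the changes. In the usual models with $\pi_{12}, \pi_{21} > 0$, the distribution of $p_n$ has a limit $F_\theta$ as $n \to \infty$. This limit can seldom be calculated, so one looks for its approximate form when learning is slow.

Norman and Graham [1968] found that form in a general central limit theorem, called CLT below and stated in full in Section 3. Write $\Delta_n = p_{n+1} - p_n$. Roughly, the assumptions are that $p_n$ stays in a compact interval, that $E_\theta[|\Delta_n|^3] = O(\theta^3)$, and that

$$E_\theta[\Delta_n \mid p_n = p] = \theta W(p) + O(\theta^2), \qquad E_\theta[\Delta_n^2 \mid p_n = p] = \theta^2 N(p) + O(\theta^3).$$

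Here $W$ and $N$ are smooth, and $W$ vanishes only at an interior point $\rho$, where $W'(\rho) < 0$. The conclusion is that, under $F_\theta$, the variable $x = (p - \rho)\theta^{-1/2}$ is asymptotically normal with mean 0 and variance $N(\rho)/(-2W'(\rho))$.

Their proof replaces $W$ by its tangent at $\rho$. The error is quadratic in $x$, so the second moment of $x$ has to be bounded beforehand. The bound is then refined to settle the sign of $N(\rho)$ and the case $N(\rho) = 0$. In the remaining case a second appeal to equilibrium produces an approximate differential equation for the characteristic function.

The proof given here does not approximate $W$. Instead, the derivative of the test function is multiplied by

$$r(p) = (\rho - p)/W(p).$$

The drift then enters only through the product $r(p)W(p)$, which is exactly linear on the whole interval. The remaining errors are small however far $p_n$ is from $\rho$, so nothing need be known in advance about where $F_\theta$ puts its mass. One calculation gives the characteristic function of $x$ to within $O(\theta^{1/2})$, and every assertion of CLT can be read from it. The only tools are Taylor's formula, the definition of weak convergence, and Lévy's continuity theorem.

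The framework is that of Stein [1972], in the form used by Röllin [2008]. The contribution of this paper is the use of the factor $r$ to remove the preliminary estimates. Section 2 records some consequences for learning models. Section 3, which does not depend on Section 2, contains the proofs and a comparison with earlier work.

## 2. *Some Corollaries for Learning Models*

Let $G_\theta(x) = F_\theta(\theta^{1/2}x + \rho)$, let $\Phi$ be the standard normal distribution function, and, when the limiting variance $\sigma^2$ is positive, put

$$D(\theta) = \int_{-\infty}^{\infty} |G_\theta(x) - \Phi(x/\sigma)|\,dx.$$

The Proposition of Section 3 shows that $D(\theta) = O(\theta^{1/2})$ whenever the hypotheses of CLT hold and $\sigma^2 > 0$. Norman and Graham [1968, Sections 2.1 and 2.3] verified these conditions for the two models below and computed $\rho$ and $\sigma^2$. Only the error estimates are added here.

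### 2.1 *The Linear Model with Four Operators*

In this model [Bush & Mosteller, 1955], if $A_i$ is made and $A_j$ is reinforced, then $\Delta_n = \theta c_{ij}(1 - p_n)$ for $j = 1$ and $\Delta_n = -\theta c_{ij}p_n$ for $j = 2$. The $c_{ij}$ are fixed nonnegative numbers, and $0 < \theta < 1/\max c_{ij}$. The first two conditional moments of $\Delta_n$ are exactly $\theta W(p_n)$ and $\theta^2N(p_n)$, with $W$ and $N$ polynomials.

**Corollary 1.** *Suppose that $c_{12}, c_{21}, \pi_{12}, \pi_{21} > 0$. Let $\rho$ be the zero of $W$ in $(0,1)$, and let $\sigma^2 = N(\rho)/(-2W'(\rho))$. Then $D(\theta) = O(\theta^{1/2})$.*

### 2.2 *Stimulus Sampling with a Fixed Sample Size*

In the component model [Estes, 1959], $s$ of $L$ stimulus elements are sampled on each trial, and $p_n$ is the fraction of all $L$ elements conditioned to $A_1$. Hold $s$ fixed and take $\theta = 1/L$.

**Corollary 2.** *Suppose that $0 < \pi_{12}, \pi_{21} < 1$, and let*

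$$\rho = \frac{\pi_{21}}{\pi_{12} + \pi_{21}}, \qquad \sigma^2 = \rho(1-\rho)\left(1 + \frac{s-1}{2(\pi_{12} + \pi_{21})}\right).$$

*Then $L^{1/2}D(1/L)$ lies between two positive constants for all large $L$.*

For the lower bound, observe that $G_{1/L}$ is constant between consecutive points of a lattice of span $L^{-1/2}$, whereas $\Phi(x/\sigma)$ has slope at least some $c > 0$ on $[-1,1]$. Each lattice interval in $[-1,1]$ therefore contributes at least $c/(4L)$ to $D(1/L)$, and there are at least $2L^{1/2} - 2$ such intervals. Thus the exponent in the Proposition cannot be improved in general.

## 3. *The Central Limit Theorem and Its Proof*

The setting is exactly that of Norman and Graham. The parameter $\theta$ ranges over a bounded set $S \subset (0,\infty)$ that accumulates at 0, and $J = [0, \sup S]$. To each $\theta \in S$ corresponds a process $\{p_n\}_{n \ge 1}$ with values in a compact interval $I = [a,b]$. It need not be Markov or stationary, but the distribution of $p_n$ converges weakly to some $F_\theta$ as $n \to \infty$. For all $n$ and all $\theta \in S$,

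$$E_\theta[\Delta_n \mid p_n] = V(p_n,\theta) \quad \text{and} \quad E_\theta[\Delta_n^2 \mid p_n] = M(p_n,\theta)$$

almost surely, where $V$ and $M$ are real functions of class $C^2$ on $I \times J$. In addition, $M$ has a continuous derivative $\partial^3M/\partial\theta^3$ on $I \times J$, and the functions

$$W(p) = \frac{\partial V}{\partial\theta}(p,0) \quad \text{and} \quad N(p) = \frac12\,\frac{\partial^2M}{\partial\theta^2}(p,0)$$

are of class $C^2$ and $C^1$ on $I$, respectively.

**Central Limit Theorem** [Norman & Graham, 1968]. *In this setting, assume that*

(*i*) *for each $p \in I$, $V(p,\theta) = O(\theta)$ and $M(p,\theta) = O(\theta^2)$;*

(*ii*) $\sup_n E_\theta[|\Delta_n|^3] = O(\theta^3)$;

(*iii*) *$W(a) > 0 > W(b)$, $W$ has exactly one zero $\rho$ in $(a,b)$, and $v = W'(\rho) < 0$.*

*Put $m = 2N(\rho)$ and $G_\theta(x) = F_\theta(\theta^{1/2}x + \rho)$. Then $m \ge 0$. When $m > 0$, $G_\theta(x) \to \Phi(x/\sigma)$ for every $x$ as $\theta \to 0$, where $\sigma^2 = m/(-4v)$. When $m = 0$, $G_\theta(x)$ tends to 0 for $x < 0$ and to 1 for $x > 0$.*

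Since the sign of $m$ is part of what must be proved, we write $\lambda = m/(-4v)$ and allow it for now to be any real number.

**Lemma.** *Under the hypotheses of* CLT *there is a constant $C$ with the following property. If $f$ is a complex valued $C^2$ function on the line, and $|f(x)|$, $|f'(x)|$, $|f''(x)|$ and $|xf'(x)|$ are at most $K$ for all $x$, then, for all $\theta \in S$,*

$$\left|\int \big(xf(x) - \lambda f'(x)\big)\,dG_\theta(x)\right| \le CK\theta^{1/2}.$$

*Proof of the Lemma.* We may take $K = 1$. The constants implied by $O$ in this proof depend only on the given family of processes. Write $x = (p-\rho)\theta^{-1/2}$ and $x_n = (p_n - \rho)\theta^{-1/2}$.

Let $r(p) = (\rho - p)/W(p)$, with $r(\rho) = -1/v$. Its reciprocal, $-\int_0^1 W'(\rho + s(p-\rho))\,ds$, is of class $C^1$, and is positive on $I$ by (*iii*). Hence $r$ is of class $C^1$ on $I$. So is $rN/2$, whose value at $\rho$ is $\lambda$. By (*i*) and Taylor's formula in $\theta$, we have $V = \theta W + O(\theta^2)$ and $M = \theta^2N + O(\theta^3)$ uniformly on $I$. Therefore

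$$r(p)V(p,\theta) = -\theta^{3/2}x + O(\theta^2), \qquad \frac{r(p)M(p,\theta)}{2\theta^{1/2}} = \theta^{3/2}\lambda + O\big(\theta^2(1 + |x|)\big). \tag{1}$$

Let $u$ be a function on $I$ with derivative

$$u'(p) = r(p)\,f\big((p-\rho)\theta^{-1/2}\big).$$

If $p$ and $p + z$ belong to $I$, then $r(p+z) = r(p) + O(|z|)$, and so Taylor's formula for $f$ gives

$$u'(p+z) = r(p)\big[f(x) + \theta^{-1/2}zf'(x)\big] + O(|z| + z^2/\theta).$$

Put $p = p_n$ and integrate over $z$ from 0 to $\Delta_n$:

$$u(p_{n+1}) - u(p_n) = r(p_n)\left[\Delta_nf(x_n) + \frac{\Delta_n^2}{2\theta^{1/2}}f'(x_n)\right] + O\big(\Delta_n^2 + |\Delta_n|^3/\theta\big).$$

The remainder has expectation $O(\theta^2)$, by (*ii*) and the bound $M = O(\theta^2)$. In the main term, conditioning on $p_n$ replaces $\Delta_n$ by $V(p_n,\theta)$ and $\Delta_n^2$ by $M(p_n,\theta)$. Since $|f(x)| \le 1$ and $(1 + |x|)|f'(x)| \le 2$, it follows from (1) that

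$$E_\theta[u(p_{n+1})] - E_\theta[u(p_n)] = -\theta^{3/2}E_\theta\big[x_nf(x_n) - \lambda f'(x_n)\big] + O(\theta^2). \tag{2}$$

Now fix $\theta$ and let $n \to \infty$. The integrands in (2) are continuous functions on the compact interval $I$. By weak convergence, the left side tends to 0 and the expectation on the right tends to $\int (xf - \lambda f')\,dG_\theta$. Division by $\theta^{3/2}$ completes the proof. Q.E.D.

*Proof of* CLT. Fix a real number $t$, and let

$$f(x) = i\int_0^t e^{isx + \lambda(s^2 - t^2)/2}\,ds.$$

Differentiation under the integral sign shows that $f$, $f'$ and $f''$ are bounded and continuous, and that

$$xf(x) - \lambda f'(x) = \int_0^t (ix + \lambda s)\,e^{isx + \lambda(s^2-t^2)/2}\,ds = e^{itx} - e^{-\lambda t^2/2}. \tag{3}$$

The derivative of (3) gives $xf' = \lambda f'' - f + ite^{itx}$, so $xf'$ is bounded too. The lemma therefore applies, and yields, for each $t$,

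$$\int e^{itx}\,dG_\theta(x) = e^{-\lambda t^2/2} + O(\theta^{1/2}).$$

The left side has modulus at most 1. Letting $\theta \to 0$ shows that $\lambda \ge 0$, that is, $m \ge 0$. Thus $e^{-\lambda t^2/2}$ is the characteristic function of the normal law with mean 0 and variance $\lambda$, which is the unit mass at 0 when $m = 0$. By Lévy's continuity theorem [Loève, 1963], $G_\theta$ converges to the distribution function of this law at each of its continuity points. Q.E.D.

This finishes the proof of CLT. The error estimate used in Section 2 is a supplement, obtained from another choice of $f$.

**Proposition.** *If the hypotheses of* CLT *hold and $m > 0$, then $D(\theta) = O(\theta^{1/2})$.*

*Proof.* We use the following standard fact [Chen, Goldstein, & Shao, 2011, Lemma 2.4]. If $h$ is a real $C^1$ function with $|h'| \le 1$, then

$$\varphi'(y) - y\varphi(y) = h(y) - \int h\,d\Phi$$

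has a solution for which $|\varphi|$, $|\varphi'|$ and $|\varphi''|$ are at most 2. The equation shows that $\varphi$ is of class $C^2$ and that $|y\varphi'| = |\varphi'' - \varphi - h'| \le 5$. Applying the lemma to $f(x) = \varphi(x/\sigma)/\sigma$ gives

$$\int h(x/\sigma)\,dG_\theta(x) - \int h\,d\Phi = O(\theta^{1/2}),$$

uniformly in $h$. After integration by parts, the left side is $\int h'(y)[\Phi(y) - G_\theta(\sigma y)]\,dy$. Its supremum over $h$ is $D(\theta)/\sigma$. Q.E.D.

Several ingredients of the proof of CLT are borrowed. The operator $xf - \lambda f'$ is due to Stein [1972], and the connection of such operators with processes in equilibrium to Barbour [1988]. Röllin [2008] expanded the increment of an antiderivative of $f$, which corresponds to constant $r$ above. The combination of Stein's ideas with characteristic functions goes back to Tikhomirov [1980], and the factor $e^{\lambda s^2/2}$ in (3) is the integrating factor in Norman and Graham's differential equation. Braverman, Dai, and Fang [2020, Section 2] also place a ratio of conditional moments inside a test function. Their ratio is that of the third moment to the second, and its purpose is to obtain approximations of higher order.

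The difference from earlier arguments lies in the absence of a concentration step. Norman and Graham, whose method grew out of Norman [1966], bound a second moment before turning to characteristic functions. Chen, Mou, and Maguluri [2021] follow the same plan for stochastic approximation with constant step size, and Wang et al. [2026] combine Stein's method with moment estimates. Chatterjee and Shao [2011] accommodate a monotone nonlinear drift by changing the approximating density. This calls for estimates on the solution of a new Stein equation, and leaves the concentration of the conditional second moment to be established separately. In (2), the factor $r$ disposes of the nonlinearity of the drift, monotone or not, and the boundedness of $xf'$ disposes of the variation of the second moment. I know of no earlier proof of CLT that omits the concentration step.

The division by $W$ is a one-dimensional device, and the argument does not replace the multidimensional results of the stochastic approximation literature. Nor is the order $\theta^{1/2}$ new in itself: see Seo [2026] and Zhang and Xie [2026] for Wasserstein bounds of this order under contraction assumptions. The Proposition shows that, when $m > 0$, it already follows from the hypotheses of 1968.

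## REFERENCES

Barbour, A. D. Stein's method and Poisson process convergence. *Journal of Applied Probability*, 1988, 25A, 175–184.

Braverman, A., Dai, J. G., & Fang, X. High-order steady-state diffusion approximations. arXiv:2012.02824, 2020.

Bush, R. R., & Mosteller, F. *Stochastic models for learning.* New York: Wiley, 1955.

Chatterjee, S., & Shao, Q.-M. Nonnormal approximation by Stein's method of exchangeable pairs with application to the Curie–Weiss model. *Annals of Applied Probability*, 2011, 21, 464–483.

Chen, L. H. Y., Goldstein, L., & Shao, Q.-M. *Normal approximation by Stein's method.* Berlin: Springer, 2011.

Chen, Z., Mou, S., & Maguluri, S. T. Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization. arXiv:2111.06328, 2021.

Estes, W. K. Component and pattern models with Markovian interpretations. In R. R. Bush and W. K. Estes (Eds.), *Studies in mathematical learning theory.* Stanford: Stanford University Press, 1959, 9–52.

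Loève, M. *Probability theory.* (3rd ed.) Princeton: Van Nostrand, 1963.

Norman, M. F. Limiting distributions for some random walks arising in learning models. *Annals of Mathematical Statistics*, 1966, 37, 393–405.

Norman, M. F., & Graham, N. V. A central limit theorem for families of stochastic processes indexed by a small average step size parameter, and some applications to learning models. *Psychometrika*, 1968, 33, 441–449.

Röllin, A. A note on the exchangeability condition in Stein's method. *Statistics and Probability Letters*, 2008, 78, 1800–1806.

Seo, J. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.

Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972, 2, 583–602.

Tikhomirov, A. N. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications*, 1980, 25, 790–809.

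Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y., & Maguluri, S. T. Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

Zhang, Y., & Xie, Q. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
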